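# How Long the Linear Stage Decides a Phase-Field Pattern: The Exponent 4/3 near Onset

Claude

*Autonomous unpublished manuscript*

## Abstract

Phase-field surrogates that propagate the linear dynamics exactly rest on the premise that linear amplification of the initial noise decides the domain pattern. We determine how long this premise holds near the onset of instability. The setting is a scalar planar Ginzburg–Landau equation with a second-order well and a ring of unstable modes, such as the Swift–Hohenberg equation. It starts from small Gaussian noise on a polynomially large torus, and its largest growth rate $\delta$ is small. Up to logarithmic factors, we prove that with high probability the solution is an explicit multiple of the linear solution, with relative error $\delta(1+t)^{3/4}$, until time $\delta^{-4/3}$. This is about $\delta^{-1/3}$ growth times after saturation. Infinitesimal relative errors grow at most like $t^{1/4}$ on this interval, where the standard estimate allows $e^{\delta t}$. After saturation, a matching lower bound holds for every predictor that is linear in the noise, so the exponent $4/3$ is sharp. The proof uses no maximum principle.

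## 1 Introduction

Domains in a ferroelectric film grow out of small fluctuations. Wall energy suppresses short waves and the depolarization field suppresses long ones, which leaves a ring of growing wave vectors. The nonlinearity eventually halts the growth, and the film is left with a labyrinth of up and down domains.

Ju et al. build their Duhamel Neural Operator on the premise that this labyrinth is selected during the linear stage. Their analysis covers that stage. They factor the pattern correlation at the first frame, and they show that relative errors do not grow while the dynamics are linear. For the saturated pattern, which is what a surrogate is asked to predict, their evidence is numerical.

The obstacle is stability. Two solutions of a gradient flow with growth rate $\delta$ can separate like $e^{\delta t}$. An approximation with a polynomially small residual is therefore controlled only for times of order $\delta^{-1}\log(1/\delta)$, which is also the length of incubation. To go further, one has to show that the saturated random pattern has no instability on the time scale $1/\delta$.

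**Our contributions.** For the scalar planar model of Section 2, as $\delta\to0$ and up to logarithmic factors:

- The pattern is a multiple of the linearly filtered noise, with relative error $\delta(1+t)^{3/4}$, until time $\delta^{-4/3}$ (Theorem 1).
- Between saturation and that time, the share of the pattern that is not linear in the noise is of exact order $\delta^2t^{3/2}$ (Theorem 2).
- Until that time, infinitesimal relative errors grow at most like $t^{1/4}$ (Theorem 3).

**Related work.** The closest results are Gaussian limits for the Allen–Cahn equation with random data [Gabriel et al., 2025, Castillo and Dunlap, 2025, Piernot and Ying, 2026]. The last two control the derivative in the noise by the maximum principle, and Piernot and Ying ask for results beyond it. An equation with a ring of unstable modes has no such principle. To our knowledge, the time scale $\delta^{-4/3}$ and the control of the pattern for polynomially many growth times are both new (Section A).

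## 2 Problem Setup

On the torus $\mathbb T=(\mathbb R/L\mathbb Z)^2$, the field solves

$$\partial_tu=(\delta-A)u-u^3-\gamma u^5,\qquad u(0)=\varepsilon\xi. \tag{1}$$

Here $\gamma\ge0$, and $A$ is a Fourier multiplier whose even symbol satisfies

$$a(k)\ge c_0(1-|k|^2)^2\ \text{ for all }k,\qquad a(k)\le c_0^{-1}(1-|k|^2)^2\ \text{ for }|k|\le2. \tag{2}$$

We allow $a(k)=\infty$. Such modes are discarded, as in a spectral solver, and all equations and operators are projected onto the remaining modes.

The Swift–Hohenberg equation has $a=(1-|k|^2)^2$. The time-dependent Ginzburg–Landau (TDGL) equation of Ju et al. also rescales to (1) if it has one depth layer, $\beta>0$, a radial growth rate with a nondegenerate maximum on one circle, and a fixed spectral cut-off of at least twice the critical wavenumber.

**Noise.** The field $\xi$ is white noise restricted to $|k|\le2$. It is a standard Gaussian vector in a finite-dimensional subspace of $L^2(\mathbb T)$. We fix $c_0>0$, $\gamma$ and $K\ge1$, and assume

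$$\delta^K\le\varepsilon\le\delta^{1/2},\qquad \delta^{-1}\le L\le\delta^{-K}. \tag{3}$$

**Metrics.** We use the two metrics of Ju et al., without removing spatial means. The correlation of two random fields is $\operatorname{corr}(X,X')=\mathbb E\langle X,X'\rangle/(\mathbb E\|X\|^2\,\mathbb E\|X'\|^2)^{1/2}$. The nonlinear share is

$$\mathcal H(t)=\min_{\Lambda\text{ linear}}\frac{\mathbb E\|u(t)-\Lambda\xi\|^2}{\mathbb E\|u(t)\|^2}.$$

Throughout, $\ell=\log(1/\delta)$ and $\eta=\eta(t)=\delta(1+t)^{3/4}$.

## 3 Method

### 3.1 Splitting the equation

We move the mean effect of the cubic force into a deterministic amplitude. Set

$$m(t)=\varepsilon\exp\int_0^t\big(\delta-3\,\mathbb Eu(s,x)^2\big)ds,\qquad v=u/m,\qquad \nu(t)=\mathbb Ev(t,x)^2 .$$

The expectations do not depend on $x$. Then $v(0)=\xi$, and exactly

$$\partial_tv+Av=-F,\qquad F=m^2(v^3-3\nu v)+\gamma m^4v^5,\qquad (m^{-2})'=-2\delta m^{-2}+6\nu. \tag{4}$$

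### 3.2 The predictor

Dropping $F$ gives $g(t)=e^{-tA}\xi$, with variance $\kappa(t)=\mathbb Eg(t,x)^2$. The predictor is

$$G(t)=m_0(t)\,e^{-tA}\xi,\qquad m_0(t)^{-2}=\varepsilon^{-2}e^{-2\delta t}+6\int_0^te^{-2\delta(t-s)}\kappa(s)\,ds. \tag{5}$$

Its variance is $\sigma^2=m_0^2\kappa$. For $t\ge\ell^2/\delta$ it has saturated at $\sigma^2\approx\delta/3$ (Lemma 2).

### 3.3 The amplitude modes

The derivative $J(t)=D_\xi v(t)$ solves the linearized equation

$$\partial_tz+Az+3m^2(v^2-\nu)z+5\gamma m^4v^4z=0. \tag{6}$$

The proof is a loop. If $J$ is bounded and maps onto a thin ring of modes, then polynomials in $v$ obey the same bounds as polynomials in a Gaussian field. The part of $F$ on the ring is then small, and $v\approx g$.

To close the loop we must bound $J$. The potential in (6) has size $\delta$, which is far larger than $1/t$, and it remains that large as an operator on the ring. Its large part, however, is the positive operator $6m^2v\Pi v$, where $\Pi$ keeps only low frequencies. This operator damps slow modulations of the amplitude. The rest has size $\eta/t$ on the ring, so it is harmless while $\eta\ll1$.

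## 4 Results

There are absolute constants $C_1$ and $C_2\ge2C_1$ such that the following statements hold under (2) and (3), for $\delta<\delta_0(c_0,K,\gamma)$, with

$$T_*=\delta^{-4/3}\ell^{-C_2}.$$

The constants $c,C>0$ depend only on $c_0,K,\gamma$. Note that $\ell^{C_1}\eta(T_*)\to0$.

**Theorem 1 (the linear stage decides the pattern).** With probability at least $1-\delta^K$,

$$\sup_x|u(t,x)-G(t,x)|\le\ell^{C_1}\eta(t)\,\sigma(t)\qquad\text{for all }t\le T_*.$$

The same bound holds for $(\mathbb E|u(t,x)-G(t,x)|^2)^{1/2}$.

**Theorem 2 (the sharp law).** For $\ell^2/\delta\le t\le T_*$,

$$c\,\ell^{-1}\eta(t)\le\mathcal H(t)^{1/2}\le\ell^{C_1}\eta(t).$$

For $\theta<4/3$, the relative error of $G$ on $[0,\delta^{-\theta}]$ is therefore at most a positive power of $\delta$. For $\theta\ge4/3$, no predictor that is linear in the noise achieves this, because $\mathcal H(T_*)$ is at least a power of $1/\ell$.

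**Theorem 3 (errors do not compound).** With probability at least $1-\delta^K$, every solution $h$ of (1) linearized about $u$ satisfies

$$\frac{\|h(t)\|}{\sigma(t)}\le C\Big(\frac{1+t}{1+s}\Big)^{1/4}\frac{\|h(s)\|}{\sigma(s)}\qquad\text{for }0\le s\le t\le T_*.$$

**What this means for surrogates.** Let $X(\xi)$ be any nonzero square-integrable prediction. By Theorem 1, the normalized fields $u(t)$ and $G(t)$ are within $2\ell^{C_1}\eta$ in mean square. Hence

$$\big|\operatorname{corr}(X,u(t))-\operatorname{corr}(X,e^{-tA}\xi)\big|\le2\ell^{C_1}\eta(t),\qquad t\le T_*.$$

Any identity or cap for the correlation with a linear target thus carries over to the saturated pattern, up to this error.

## 5 Conclusion

Near onset, saturation does not end the linear stage. For about $\delta^{-1/3}$ further growth times, the nonlinear force acts to leading order as one scalar. Its remaining effect builds up like $\delta t^{3/4}$. We do not describe the pattern after $T_*$ (Section C).

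## A Related work

**Random waves and mean fields.** Describing an early pattern as a random sum of waves goes back to Cahn [1965]. The closure (5) is the Hartree approximation of the physics literature [Brazovskii, 1975, Mulet and Stariolo, 2007]. We claim no novelty for the closure, only for its lifetime, its error law and the stability estimate. Boyer and Viñals [2001] study the later coarsening numerically.

**Rigorous results.** Maier-Paape and Wanner [2000] and Sander and Wanner [2000] justify the linear approximation for Cahn–Hilliard before saturation. Hairer et al. [2023] show that Allen–Cahn interfaces start from the zero set of a Gaussian field. Modulation equations treat finitely many critical wave vectors on the time scale $1/\delta$ [Blömker et al., 2005, Logioti and Schneider, 2026].

**Tools.** The idea of deriving a Gaussian closure from a bound on the noise derivative is from Castillo and Dunlap [2025]. Piernot and Ying [2026] detect nonlinearity through the third chaos, as we do. We iterate Pisier's inequality in the manner of Adamczak and Wolff [2015]. The flattening bounds for random operators are due to Haagerup and Pisier [1993]; see also Deng et al. [2022] and Bandeira et al. [2024]. The bound (M3) below plays the role of the inf-sup condition of Brezzi [1974], and Section B.8 uses Knapp's caps from Fourier restriction theory.

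## B Derivations and proofs

Sections B.1 to B.3 collect estimates that do not use the nonlinear equation. Sections B.4 to B.7 run the loop of Section 3.3. Section B.8 proves the lower bound.

**Notation.** We write $\|\cdot\|$ for the $L^2(\mathbb T)$ norm or the operator norm, and $\|X\|_p$ for the $L^p(\mathbb P)$ norm of the norm of $X$. Inside a product of operators, a function acts by multiplication. Fourier coefficients refer to the basis $e^{ik\cdot x}/L$. Frequency integrals and convolutions use the measure $L^{-2}\sum_k$. A stationary field has spectral density $S_f(k)=\mathbb E|\hat f(k)|^2$, so $\mathbb Ef(x)^2=\int S_f$.

Constants in $\lesssim$ depend only on $c_0,K,\gamma$. We write $X\lessapprox X'$ if $X\lesssim\ell^CX'$ with an absolute exponent $C$. No such exponent depends on $C_2$, which is chosen last. A quantity $\lessapprox\eta^{1/2}$ can therefore be taken smaller than any given power of $1/\ell$. *Negligible* means $O(\delta^N)$ for every $N$.

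To a time scale $1\le\tau\le\delta^{-4/3}$ we attach

$$w=\tau^{-1/2},\qquad R(k)=\frac1{1+\tau a(k)},\qquad \mathcal R=(1+\tau A)^{-1/2},\qquad \rho(k)=\frac{w}{w+\min(||k|-1|,1)},$$

$$\mathcal S=\{||k|-1|\le w/2\},\qquad q_*=\sqrt w/20,\qquad d(q)^2=\frac{w^2}{w+|q|}.$$

Then $R\le R^{1/2}\lesssim\rho$ and $\rho\ge w/2$. When $1+t\asymp\tau$, we have $\eta/\tau\asymp\delta w^{1/2}$.

Let $\Pi$ be the projection onto $|q|\le q_*$, with symbol $\pi$. We split it into $O(\ell)$ blocks $\Pi_j$, with symbols $\pi_j$, according to $q_j\le w+|q|<2q_j$, where $q_j=2^jw$. Put $d_j^2=w^2/q_j$, so that $d_j^2\gtrsim w^{3/2}$.

### B.1 The ring and the amplitude

**Lemma 1 (convolutions on the ring).**

(a) $\int(1+|k|)R\lesssim w$, and $\int\min(R,\Delta)\lesssim w\Delta^{1/2}$ for $\Delta>0$. The integral of $R$ over any disc of radius $y\in[w,3]$ is $\lesssim wy$.

(b) $(\rho*R)(q)\lesssim\ell\,d(q)^2$ for $|q|\le q_*$, and $(\rho*R)(q)\lesssim\ell w^{3/2}$ for $|q|>q_*$.

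(c) $\rho*R*R\lesssim\ell^2w^3$ everywhere.

(d) $(1_{\mathcal S}*R)(q)\gtrsim d(q)^2$ for $|q|\le q_*$.

*Proof.* The lattice spacing is $2\pi/L\ll w$, and all majorants below vary by bounded factors on the scale $w$. We may therefore replace sums by integrals. Let $A_x=\{||k|-1|\le x\}$. Summing over dyadic $x\in[w,1/4]$,

$$\rho\lesssim w+\sum_x\frac wx1_{A_x},\qquad R\lesssim\frac{w^2}{w^2+(1-|k|^2)^2}\lesssim\frac{w^2}{(1+|k|)^4}+\sum_x\frac{w^2}{x^2}1_{A_x}.$$

Part (a) follows by direct integration.

For (b), take $w\le x\le y\le1/4$ and $k\in A_x\cap(q+A_y)$. Then $|q|\le3$, and the angle $\phi$ between $k$ and $q$ satisfies $\cos\phi=|q|/2+O(y/|q|)$. Treating $|q|\le Cy$, $Cy<|q|\le1$ and $|q|>1$ separately, we find that these angles have measure $\lesssim y\Psi(q)$, where

$$\Psi(q)=1+(w+|q|)^{-1}+(w+||q|-2|)^{-1/2}.$$

So the intersection has area $\lesssim xy\Psi(q)$. Summing gives $\rho*R\lesssim\ell w^2\Psi$, which implies (b).

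For (c), it suffices to show $\Psi*R\lesssim\ell w$. The first two terms of $\Psi$ are handled by (a), using dyadic discs. For the third, a translate of $A_x$ meets $\{||q|-2|\le y\}$ in area $\lesssim xy^{1/2}$, because the cosine of the angle is confined to an interval of length $O(y)$. Each dyadic $y$ therefore contributes $O(w)$.

For (d), if $k\in\mathcal S$ and $|k\cdot q|\le w$, then $R(q-k)\gtrsim1$. These $k$ have measure $\gtrsim d(q)^2$. $\square$

**Lemma 2 (the amplitude).** Let $t\le T_*$ and $\tau=1+t$. Then $\kappa\asymp w$, $\delta^C\le m_0^2\lesssim\delta/w$, and $|m_0'|/m_0\lesssim\ell^2/\tau$. If $t\ge\ell^2/(2\delta)$, then $m_0^2\kappa=\frac\delta3\big(1+O(1/(\delta t))\big)$.

*Proof.* We have $\kappa=\int_{|k|\le2}e^{-2ta}\asymp w$ and $|\kappa'|\lesssim w/\tau$. Since $\kappa$ decreases and $\delta^{-1}\le\varepsilon^{-2}\le\delta^{-2K}$, formula (5) gives the bounds on $m_0^2$. For $t\ge\ell^2/(2\delta)$, the first term of (5) and the range $s<t/2$ are negligible, and the bound on $\kappa'$ gives the expansion. Finally, $(m_0^{-2})'=-2\delta m_0^{-2}+6\kappa$. This is always $O(\delta m_0^{-2})$, and it is $O(m_0^{-2}/t)$ where the expansion holds. $\square$

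### B.2 Replacing a tame field by a Gaussian one

**Definitions.** A field $f(\xi)$ is *tame with weight* $W(k)$ if it is locally Lipschitz, is odd in $\xi$, commutes with translations, and satisfies

$$D_\xi f=W^{1/2}S(\xi),\qquad \|S\|_{32\ell}\lessapprox1.$$

Here $W^{1/2}$ acts as a Fourier multiplier. All our weights satisfy $W\lesssim(1+|k|)^{-4}$. The *Gaussian model* of $f$ is $Y=W^{1/2}\zeta$, where $\zeta$ is a fresh independent white noise. We write

$$:\!f_1f_2f_3\!:\;=f_1f_2f_3-\mathbb E[f_1f_2]f_3-\mathbb E[f_1f_3]f_2-\mathbb E[f_2f_3]f_1 .$$

**Lemma 3 (replacement).** Let $f=(f_1,\dots,f_n)$ be a bounded number of tame fields, with models $Y_i$. Let $\Phi$ be a continuous polynomial map from $C(\mathbb T)^n$ to a Banach space. For $1\le p\le16\ell$,

$$\|\Phi(f)-\mathbb E\Phi(f)\|_p\lessapprox\sum_i\|\partial_i\Phi(f)[Y_i]\|_{2p}.$$

*Proof.* Pisier's inequality [Pisier, 1986, Theorem 2.2] states that a locally Lipschitz Banach-valued function $X$ of a standard Gaussian vector satisfies $\|X-\mathbb EX\|_p\le\frac\pi2\|DX(\xi)\xi'\|_p$, where $\xi'$ is an independent copy. Given $\xi$, the field $\|S_i\|\zeta$ has the law of $S_i\xi'$ plus an independent centered Gaussian. By Jensen's inequality, we may replace $Df_i\,\xi'$ by $\|S_i\|Y_i$. Hölder's inequality finishes the proof. $\square$

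The lemma can be applied again with $Y_i$ frozen, whenever the new expression has mean zero in $\xi$. We record four consequences, with $\varphi$ deterministic:

$$S_f\lessapprox W,\qquad \big\|\langle:\!f_1f_2f_3\!:,\varphi\rangle\big\|_\ell\lessapprox\sup(W_1*W_2*W_3)^{1/2}\|\varphi\|, \tag{7}$$

$$\big\|\sup\nolimits_x|f|\big\|_{8\ell}\lessapprox w^{1/2},\qquad \|\langle f^5,\varphi\rangle\|_\ell\lessapprox w^2\|\varphi\|\qquad\text{if }W=R. \tag{8}$$

The first is one application of the lemma. For the second, the successive expressions are $Y_1(f_2f_3-\mathbb E[f_2f_3])$, then $Y_1Y_2f_3$, then $Y_1Y_2Y_3$, up to permutations. The last has spectral density $W_1*W_2*W_3$, and hypercontractivity bounds its moments.

For the third, use the Sobolev bound $\sup|Y|\lesssim\|(1-\nabla^2)^{1/4}Y\|_{L^p(\mathbb T)}$ with $p=16\ell$, together with $L^{2/p}\lesssim1$ and Lemma 1(a). For the fourth, given $f$, the variable $\langle f^4Y,\varphi\rangle$ is Gaussian with standard deviation at most $\sup|f|^4\|\varphi\|$.

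### B.3 Two random operators

For an even multiplier $\omega\ge0$ supported in $|q|\le q_*$, define

$$Q(f,f')=\mathcal R\,(ff'-f\Pi f'-f'\Pi f)\,\mathcal R,\qquad M_\omega(f,f')=\omega f\mathcal R^2f'\omega .$$

Let $\Gamma\ge1$ be a power of $\ell$, and put $\omega_\Gamma^2=\pi/(d^2+\Gamma w^{3/2})$.

**Lemma 4 (concentration).** Let $f,f'$ be tame with weight $R$. Let $(\mathcal M,\mu)$ be one of $(Q,w^{3/2})$, $(M_{\pi_j},w^{3/2})$ and $(M_{\omega_\Gamma},\Gamma^{-1/2})$. Then, with exponents independent of $\Gamma$,

$$\|\mathcal M(f,f')-\mathbb E\mathcal M(f,f')\|_\ell+\Big\|\sup_{\|h\|\le\ell^6}\|\mathcal M(f+\mathcal Rh,f+\mathcal Rh)-\mathbb E\mathcal M(f,f)\|\Big\|_\ell\lessapprox\mu.$$

*Proof.* Two applications of Lemma 3 bound the first term by $\|\mathcal M(Y,Y')\|_{4\ell}$, for independent models $Y,Y'$. Conditioning on $\langle\zeta,h\rangle$ shows that every seminorm $\mathcal N$ satisfies $\mathcal N(\mathcal Rh)\lesssim\|h\|\,\mathbb E\mathcal N(Y)$. So the terms containing $h$ reduce to the same quantity, and it remains to estimate it.

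We use the noncommutative Khintchine inequality applied twice [Haagerup and Pisier, 1993, Pisier, 2003, Section 9.8]. Let $X_{kk'}=\sum_{n,n'}c(k,k',n,n')\zeta_n\zeta'_{n'}$ with independent standard Gaussians. For $p\ge2$, the $L^p(\mathbb P)$ norm of the Schatten $p$-norm of $X$ is at most $Cp$ times the largest Schatten $p$-norm of the four matrices obtained by grouping the indices of $c$ as

$$(k\mid k'nn'),\qquad(knn'\mid k'),\qquad(kn\mid k'n'),\qquad(kn'\mid k'n).$$

These norms are unchanged by passing to the complex Fourier basis. In our case the Hilbert–Schmidt norm of $c$ is at most $\delta^{-C}$. With $p=4\ell$, interpolation reduces the task to bounding the four operator norms by $\lessapprox\mu$.

The coefficients are $c=L^{-2}1_{k-k'=n+n'}R(n)^{1/2}R(n')^{1/2}\,\theta$, where

$$\theta=R(k)^{1/2}R(k')^{1/2}[1-\pi(k-n)-\pi(k-n')]\ \text{ for }Q,\qquad \theta=\omega(k)\omega(k')R(k-n)\ \text{ for }M_\omega.$$

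*First and second groupings.* The rows of the first matrix are orthogonal, so its squared norm is $\sup_k\iint R(n)R(n')\theta^2$. For $Q$ this is at most $\sup R*R*R\lessapprox w^3$. For $M_\omega$ it is $\lessapprox\sup(\omega^2d^2)\sup(R*\omega^2)$, by Lemma 1(b). The second grouping is symmetric.

*Third grouping.* The matrix is block diagonal in $q=k-n=k'+n'$. Each block is an integral operator in $(n,n')$.

For $Q$, the part containing $1-\pi(q)$ has rank one and norm $(R*R)(q)1_{|q|>q_*}\lessapprox w^{3/2}$. The remaining part has row integrals at most

$$\int R(n')^{1/2}R(q-n')^{1/2}\pi(q+n-n')\,dn'\lesssim w^{3/2},$$

by Cauchy–Schwarz and Lemma 1(a). The column integrals obey the same bound, so Schur's test applies.

For $M_\omega$, each block has rank one and norm at most $\sup R*\omega^2\lesssim w^{3/2}\sup\omega^2$.

*Fourth grouping.* For $Q$ it is symmetric to the third. For $M_\omega$, the block $q=k-n'$ has kernel at most $\omega(q+n')\omega(q-n)R(q+n'-n)$. Schur's test gives $\lesssim w^{3/2}\sup\omega^2$.

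Finally, for $\omega=\pi_j$ we have $\sup(\omega^2d^2)\sup(R*\omega^2)\lesssim d_j^2wq_j=w^3$. For $\omega=\omega_\Gamma$ we have $\omega^2d^2\le1$ and $w^{3/2}\omega^2\le1/\Gamma$. $\square$

The means are Fourier multipliers. First, $\mathbb EM_\omega(f,f)=\omega^2(S_f*R)$. Second, the symbol of $\mathbb E[f\Pi f']$ is bounded by $(S_fS_{f'})^{1/2}*\pi\lessapprox w^{3/2}$. In particular,

$$\|\mathcal R(ff'-\mathbb E[ff']-f\Pi f'-f'\Pi f)\mathcal R\|_4\lessapprox w^{3/2},\qquad \|\Pi_jf\mathcal R\|_4\lessapprox d_j. \tag{9}$$

### B.4 The induction hypothesis and the closure

**Crude bounds.** Equation (1) is a gradient flow whose energy controls the $H^2$ norm. It is globally well posed, depends smoothly on $\xi$, and satisfies

$$\sup_t\|(1+A)^{1/2}u\|+\sup_{t,x}|u|+\|\partial_tu\|_{L^2_tL^2_x}\le\delta^{-C}(1+\|\xi\|)^C. \tag{10}$$

Thus $u$ is $\frac12$-Hölder in time with values in $L^2$, and Hölder in $(t,x)$, with constants of the same form. Also $|m'|/m\le\delta^{-C}$.

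**Hypothesis $P(T)$.** On $[0,T]$ we have $\frac12\le m^2/m_0^2\le2$. There is a set $\Omega\subset\{\|\xi\|\le\delta^{-3K}\}$ with $\mathbb P(\Omega)\ge\frac12$, invariant under translations and $\xi\mapsto-\xi$, such that

$$\|(1+(1+t)A)^{1/2}J(t)\|\le\ell^3,\qquad \|J(t)-J(s)\|\le\ell^3\Big(\frac{t-s}{1+t}\Big)^{1/2} \tag{11}$$

whenever $0\le s\le t\le T$ and $\operatorname{dist}(\xi,\Omega)\le2\ell^2$.

Assume $P(T)$, with $T\le T_*$, until the end of Section B.6. Let $\chi(\xi)$ be the function of $\operatorname{dist}(\xi,\Omega)$ that equals $1$ below $\ell^2$, equals $0$ above $2\ell^2$, and is linear in between. Gaussian isoperimetry gives $\mathbb P(\operatorname{dist}(\xi,\Omega)\ge\ell^2)\le e^{-\ell^4/2}$.

By (10), all terms containing $1-\chi$ or $\nabla\chi$ are therefore negligible in $L^p(\mathbb P)$ for $p\lesssim\ell$. We may replace $v$ by $\chi v$ in every moment below. Let $1+s\asymp1+t\asymp\tau$ and $\Delta=|t-s|/\tau$. By (11),

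$$\chi v(t)\text{ is tame with weight }R,\qquad \chi\,(v(t)-v(s))\text{ is tame with weight }\min(R,\Delta). \tag{12}$$

**Proposition 5 (closure).** Let $r=v-g$. For $s,t\le T$ as above,

(a) $\|\langle F(t),\varphi\rangle\|_\ell\lessapprox\delta w^{1/2}\|\varphi\|$, and the quintic term contributes $\lessapprox\delta^2\|\varphi\|$;

(b) $\|\hat r(t,k)\|_2\lessapprox\eta R(k)$ and $\|r(t,x)\|_\ell\lessapprox\eta w^{1/2}$;

(c) $|\nu/\kappa-1|+|m^2/m_0^2-1|\lessapprox\eta$;

(d) $S_{v(t)-v(s)}\lesssim\Delta^2\rho$, with no logarithmic loss.

*Proof.* Part (a) follows from (7), (8), Lemma 1(c) and $m^2\lesssim\delta/w$.

For (b), Duhamel's principle gives $r(t)=-\int_0^te^{-(t-s)A}F(s)\,ds$. Apply (a) at each time $s$. The first bound follows from

$$\int_0^te^{-(t-s)a}(1+s)^{-1/4}ds\lesssim\tau^{3/4}R.$$

The second follows because the kernel of $e^{-(t-s)A}$ has $L^2$ norm $\lesssim(t-s)^{-1/4}$.

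For (c), part (b) gives $|\nu-\kappa|\lessapprox\eta\kappa$. Now use $m^{-2}-m_0^{-2}=6\int_0^te^{-2\delta(t-s)}(\nu-\kappa)\,ds$ and the monotonicity of $\eta$.

For (d), we first show that, for $t\ge1$ and $t/2\le s\le t$,

$$\|\hat F(t,k)-\hat F(s,k)\|_2\lessapprox\frac\eta\tau\big(\Delta^{1/4}+w^{1/2}\big). \tag{13}$$

The term $w^{1/2}$ absorbs the quintic part and all negligible errors. The increment of $:\!v^3\!:$ is a sum of three such centered products, each with a factor $v(t)-v(s)$. Since $\min(R,\Delta)\lesssim\Delta^{1/2}\rho$, its Fourier coefficients are $\lessapprox\Delta^{1/4}w^{3/2}$ by (7), (12) and Lemma 1(c).

It remains to show that the relative increment of $m^2$ is $\lessapprox\Delta^{1/4}$, up to a negligible error. If $\delta t\le\ell^2$, this follows from $|m'|/m\lesssim\delta$. Otherwise, for $t'\in\{s,t\}$,

$$m^{-2}(t')=6\int_0^{t/4}e^{-2\delta s'}\nu(t'-s')\,ds'+\text{negligible}.$$

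By (12) and Lemma 1(a), the corresponding increments of $\nu$ are $\lessapprox w\Delta^{1/4}$. As $m^{-2}\gtrsim w/\delta$, this proves (13).

For $t\ge1$, the equation for each Fourier coefficient gives

$$\partial_t\hat r(t)=-ae^{-ta/2}\hat r(t/2)-e^{-ta/2}\hat F(t)+\int_{t/2}^tae^{-(t-s)a}\big(\hat F(s)-\hat F(t)\big)ds.$$

By (a), (b) and (13),

$$\|\partial_t\hat r\|_2\lessapprox\frac\eta\tau\big(R^{1/4}+w^{1/2}\big)\lesssim\frac\eta\tau\rho^{1/2}.$$

For $t\le1$ the same bound follows from (a), since then $\rho\asymp1$. The factor $\eta$ absorbs the logarithms. Since also $\|\partial_t\hat g\|_2\lesssim R/\tau$, integrating in time gives (d). $\square$

### B.5 Four bounds on the potential

For dyadic $\tau\le2(1+T)$, let $I_\tau=\{s\in[0,T]:\tau/4\le1+s\le\tau\}$.

**Proposition 6.** Let $\Gamma$ be a sufficiently large absolute power of $\ell$, and fix $N'$. There is an invariant set $\Omega'\subset\Omega$ with $\mathbb P(\Omega\setminus\Omega')\le\delta^{N'}$ such that the following bounds hold whenever $\operatorname{dist}(\xi,\Omega')\le2\ell^2$. For all $\tau$ and all $s,s'\in I_\tau$, with $v=v(s)$,

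$$\sup\nolimits_x|v|\le\Gamma w^{1/2}, \tag{M1}$$

$$\|\mathcal R(v^2-\nu-2v\Pi v)\mathcal R\|\le\Gamma w^{3/2}, \tag{M2}$$

$$\|\mathcal R(vy)\|^2\ge c\sum\nolimits_jd_j^2\|\Pi_jy\|^2-\Gamma w^{3/2}\|y\|^2\quad\text{for }y=\Pi y, \tag{M3}$$

$$\|\Pi_j(v(s)-v(s'))\mathcal R\|^2\le C\ell\,d_j^2\,|s-s'|^2/\tau^2+\Gamma w^{3/2}. \tag{M4}$$

*Proof.* Take a net of times with spacing a large power of $\delta$. Apply (8) and Lemma 4 to the fields $\chi v(s)$ and $\chi(v(s)-v(s'))$ at the net times. A random variable exceeds $e^{N''}$ times its $L^\ell$ norm with probability at most $\delta^{N''}$. A union bound therefore gives an invariant set $\Omega'\subset\Omega$ on which all these estimates hold pointwise.

If $\xi$ is within $2\ell^2$ of $\xi_0\in\Omega'$, integrating (11) along the segment gives $v(s;\xi)=v(s;\xi_0)+\mathcal Rh$ with $\|h\|\lesssim\ell^5$. This is covered by the supremum in Lemma 4. Also $\sup|\mathcal Rh|\lesssim w^{1/2}\|h\|$, which gives (M1).

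The map $Q$ and the bound on $\mathbb E[v\Pi v]$ give (M2). The map $M_{\pi_j}$ gives (M4), because its mean is bounded by Proposition 5(d) and Lemma 1(b).

For (M3), Proposition 5(b) gives $S_v\gtrsim1$ on $\mathcal S$. By Lemma 1(d), $S_v*R\ge2c'd^2$ on $|q|\le q_*$, for some $c'\in(0,\frac12]$. Choose $\Gamma$ so that the deviation of $M_{\omega_\Gamma}$ from its mean is at most $c'$. Then

$$\Pi v\mathcal R^2v\Pi\ge\big(2c'd^2-c'(d^2+\Gamma w^{3/2})\big)\Pi.$$

Finally, (10) extends all four bounds from the net to all times. $\square$

### B.6 Why errors do not grow

**The idea in words.** The sign of $v\Pi v$ gives an $L^2$ bound on $J$ at once. We also need $J$ to map onto a thin ring at each fixed time. This is harder, because the large operator $v\Pi v$ moves with time. By (M3) and (M4), its rate of change is controlled by the operator itself, and that is enough.

**Lemma 7 (smoothing under a moving penalty).** For $0\le s\le\lambda$, let $\bar B(s)$ be bounded operators, continuous and piecewise linear in $s$. Put $H=\mathcal R^{-2}+\bar B^*\bar B$. Suppose that $\Theta\ge1$, $\lambda\Theta^2\le1$, and

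$$\|\mathcal R\bar B'(s)^*y\|\le\Theta\big(\|\mathcal R\bar B(s)^*y\|+\|y\|\big)\quad\text{for all }y. \tag{14}$$

Let $E(s)$ satisfy $\|H^{-1/2}EH^{-1/2}\|\le\ell^{-2}$ and $\|E\|\le\delta^{-C}$. Then every solution of $z'+Hz+Ez=0$ satisfies, for $\lambda/2\le s\le\lambda$,

$$\|\mathcal R^{-1}z(\lambda)\|\lesssim\lambda^{-1/2}\|z(0)\|,\qquad \|z(\lambda)-z(s)\|\lesssim\Big(\frac{\lambda-s}{\lambda}\Big)^{1/2}\|z(0)\|.$$

*Proof.* First let $E=0$. Put $\phi=\langle z,Hz\rangle$ and $y=\bar Bz$, so that $\phi'=-2\|Hz\|^2+2\langle y,\bar B'z\rangle$. Since $\bar B^*y=Hz-\mathcal R^{-2}z$, assumption (14) gives

$$|\langle y,\bar B'z\rangle|\le\Theta\big(\|Hz\|+2\phi^{1/2}\big)\phi^{1/2},\qquad\text{hence}\qquad\phi'\le-\|Hz\|^2+5\Theta^2\phi.$$

We also have $(\|z\|^2)'=-2\phi$. The propagator $U(s,s')$ therefore satisfies

$$\|H(s)^{1/2}U\|\lesssim(s-s')^{-1/2},\qquad\|(U-1)H(s')^{-1/2}\|\lesssim(s-s')^{1/2}.$$

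The hypotheses are invariant under time reversal, so also $\|UH(s')^{1/2}\|\lesssim(s-s')^{-1/2}$. Splitting at the midpoint gives $\|H(s)^{1/2}UH(s')^{1/2}\|\lesssim(s-s')^{-1}$.

For general $E$, put $\psi=\|H^{1/2}z\|$. Duhamel's formula gives

$$\psi(s)\lesssim s^{-1/2}\|z(0)\|+\int_0^s\min\Big(\frac{\ell^{-2}}{s-s'},\frac{\delta^{-C}}{(s-s')^{1/2}}\Big)\psi(s')\,ds'.$$

The number $\psi_*=\sup_s s^{1/2}\psi(s)$ is finite, because $H+E$ is a bounded perturbation of $\mathcal R^{-2}$. The inequality gives $\psi_*\lesssim\|z(0)\|+\ell^{-1}\psi_*$, which proves the first claim. Duhamel's formula on $[s,\lambda]$ then gives $\|z(\lambda)-z(s)\|\lesssim(\lambda-s)^{1/2}\sup_{[s,\lambda]}\psi$, which proves the second. $\square$

**Proposition 8 (the derivative).** Suppose that (M1)–(M4) hold at $\xi$. Then every solution of (6) satisfies $\|z(t)\|\le2\|z(s)\|$ for $s\le t\le T$. Moreover, (11) holds with $C\ell^{5/2}$ in place of $\ell^3$.

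*Proof.* Choose the dyadic $\tau$ with $\tau/2<1+t\le\tau$. By (M2), and since the quintic term is nonnegative,

$$\frac12\frac d{dt}\|z\|^2\le-\langle z,Az\rangle-6m^2\|\Pi(vz)\|^2+\frac{C\Gamma\eta}\tau\langle z,(1+\tau A)z\rangle\le\frac{C\Gamma\eta}{1+t}\|z\|^2.$$

The integral of the last coefficient is $\lesssim\Gamma\eta(T)=o(1)$. This proves the first claim.

For $t\le1$, the potential in (6) is bounded by $1$, by (M1). Duhamel's formula then gives (11) with a constant in place of $\ell^3$.

For $t\ge1$, take $\lambda=\ell^{-5}$. The window $[t-\lambda\tau,t]$ lies in $I_\tau$. Rescale it to $[0,\lambda]$, and put

$$M^2=6\tau m_0(t)^2,\qquad B(s)=M\,\Pi v(s),\qquad b_j=Md_j,\qquad \vartheta^2=M^2\Gamma w^{3/2}\lesssim\Gamma\eta.$$

In rescaled time, (M4) reads $\|\Pi_j(B(s)-B(s'))\mathcal R\|\lesssim\ell^{1/2}b_j|s-s'|+\vartheta$.

Define $\bar B$ by interpolating each block $\Pi_jB$ linearly, on a mesh of size $\asymp\min(\lambda,\vartheta/b_j)$. Since $\vartheta\le\lambda$, we obtain

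$$\|(B-\bar B)\mathcal R\|\lesssim\ell\vartheta,\qquad\|\Pi_j\bar B'\mathcal R\|\lesssim\ell^{1/2}b_j+1. \tag{15}$$

Summing over blocks and using (M3),

$$\|\mathcal R\bar B'^*y\|\lesssim\ell\Big(\sum_jb_j^2\|\Pi_jy\|^2\Big)^{1/2}+\ell\|y\|\lesssim\ell\big(\|\mathcal RB^*y\|+\|y\|\big)\lesssim\ell\big(\|\mathcal R\bar B^*y\|+\|y\|\big).$$

So (14) holds with $\Theta=\ell^2$.

The function $e^{-s}z$ solves the equation of Lemma 7 with

$$E=\frac{m^2}{m_0(t)^2}B^*B-\bar B^*\bar B+3\tau m^2(v^2-\nu-2v\Pi v)+5\gamma\tau m^4v^4.$$

On the window, $m^2/m_0(t)^2=1+O(\ell^{-3})$, by Lemma 2 and Proposition 5(c). Hence (15), (M2) and (M1) give

$$\|H^{-1/2}EH^{-1/2}\|\lesssim\ell^{-3}+\ell\vartheta+\Gamma^4\eta,$$

which is below $\ell^{-2}$. Also $\|E\|\le\delta^{-C}$ by (M1).

Lemma 7 now gives the first bound of (11), and the second bound when $t-s\le\lambda\tau/2$. In both cases the constant is $C\lambda^{-1/2}=C\ell^{5/2}$. For larger $t-s$, the second bound follows from $\|J\|\le2$. $\square$

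### B.7 Proofs of Theorems 1 and 3

The hypothesis $P(0)$ holds with $\Omega=\{\|\xi\|\le\delta^{-3K}\}$, whose complement has probability $\lesssim\delta^{4K}$.

Assume $P(T)$. Propositions 5, 6 and 8 give $m^2/m_0^2=1+o(1)$, and they give (11) within distance $2\ell^2$ of $\Omega'$, with constant $o(\ell^3)$. For such $\xi$, the potential in (6) is at most $\delta^{-C}$ at all times, by (10). Take $N$ large. Over a further time $\delta^N$, Duhamel's formula and the bounds

$$\|A^{1/2}e^{-sA}\|\le s^{-1/2},\qquad\|(e^{-sA}-1)z\|\le s^{1/2}\|A^{1/2}z\|$$

show that the constants in (11) grow by at most a bounded factor. The ratio $m/m_0$ changes by $o(1)$. Hence $P(T+\delta^N)$ holds with the set $\Omega'$.

At most $\delta^{-N-2}$ steps are needed to reach $T_*$. With $N'=N+K+3$, all the sets have probability at least $1-\delta^K$. Thus $P(T_*)$ holds, and (M1)–(M4) hold up to $T_*$ with that probability.

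For Theorem 3, write $h=mz$. Then $z$ solves (6). The claim follows from Proposition 8 and $\sigma/m\asymp(1+t)^{-1/4}$.

For Theorem 1, write $u-G=mr+(m-m_0)g$. Proposition 5 gives $\|u(t,x)-G(t,x)\|_\ell\lessapprox\eta\sigma$, which includes the mean-square bound. A union bound over a polynomially fine net in $(t,x)$, together with (10), gives the uniform bound. The upper bound of Theorem 2 follows by taking $\Lambda\xi=G(t)$. $\square$

### B.8 The lower bound

**The idea in words.** We test $v$ against a cubic function of the noise, which is orthogonal to every linear predictor. We choose its frequencies so that it does not see the damped amplitude modes.

**Definitions.** Fix $t\in[\ell^2/\delta,T_*]$ and $\tau=1+t$. Let $\mathcal T$ be the set of triples $(k_1,k_2,k_3)\in\mathcal S^3$ with $k_1+k_2+k_3\in\mathcal S$ and $|k_i+k_{i'}|>q_*$ for $i\ne i'$. Put $|\mathcal T|=L^{-6}\#\mathcal T$ and

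$$Z(x)=L^{-3}\sum_{\mathcal T}\hat\xi(k_1)\hat\xi(k_2)\hat\xi(k_3)\,e^{i(k_1+k_2+k_3)\cdot x},\qquad Z_s=e^{-(t-s)A}Z.$$

No two frequencies in a triple cancel. So $Z$ is orthogonal to all linear functions of $\xi$, and $\mathbb EZ(x)^2=6|\mathcal T|$. We claim that

$$w^4\lesssim|\mathcal T|\lesssim\ell^2w^4. \tag{16}$$

The upper bound follows from Lemma 1(c). For the lower bound, fix a unit vector $e$ and consider the box

$$\mathcal B=\{xe+ye^\perp:|x|\le w/20,\ \sqrt w/20\le y\le\sqrt w/10\}.$$

Every triple with $k_1,k_2\in e+\mathcal B$ and $k_3\in-e+\mathcal B$ lies in $\mathcal T$. These triples have measure $\asymp w^{9/2}$. There are $\asymp w^{-1/2}$ directions $e$ that give disjoint sets, which proves (16).

*Proof of the lower bound in Theorem 2.* By Duhamel's principle and stationarity,

$$-\mathbb E[Zv(t)]=\int_0^t\mathbb E[Z_sF(s)]\,ds. \tag{17}$$

We show that this is $\gtrsim\eta w^{5/2}$. Cauchy–Schwarz, (16) and $\nu\asymp w$ then give $\mathcal H(t)\gtrsim\eta^2/\ell^2$.

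*Early times and the quintic term.* By Proposition 5(a),

$$|\mathbb E[Z_sF(s)]|\le\Big(\mathbb EZ^2\int_{\mathcal S}S_{F(s)}\Big)^{1/2}\lessapprox w^{5/2}\delta(1+s)^{-1/4}.$$

Let $\lambda_1$ be a sufficiently large absolute power of $1/\ell$. The times $s\le\lambda_1t$ then contribute $o(\eta w^{5/2})$. In the same way, the quintic term contributes $\lessapprox t\delta^2w^{5/2}\le\eta^2w^{5/2}$.

*The main term.* By Wick's formula, $\mathbb E[Z_s:\!g(s)^3\!:]$ is six times an integral over $\mathcal T$ of positive exponential factors. Each factor is $\gtrsim1$, since $ta\lesssim1$ on $\mathcal S$. So this expectation is $\gtrsim w^4$ for all $s\le t$. On $[t/2,t]$ we have $m^2\asymp\delta/w$. The contribution to (17) is therefore $\gtrsim t\delta w^3\asymp\eta w^{5/2}$.

*The remainder.* For $s\in[\lambda_1t,t]$, the difference $:\!v^3\!:-:\!g^3\!:$ is a sum of three terms $:\!rff'\!:$ with $f,f'\in\{v(s),g(s)\}$. It suffices to show

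$$|\mathbb E[Z_s:\!rff'\!:]|\lessapprox\eta w^4, \tag{18}$$

because the contribution to (17) is then $\lessapprox\eta^2w^{5/2}$.

We replace $v$ by $\chi v$. Then $f$ and $f'$ are tame with the weight $R$ of time $t$, since $1+s$ and $\tau$ differ by a power of $\ell$ at most. For a field $X$, write $|X|_p=L^{-1}\|X\|_p$. Proposition 5(b), (16) and hypercontractivity give

$$|\mathcal R^{-1}r|_2\lessapprox\eta w^{1/2},\qquad|\mathcal R^{-1}Z_s|_4\lessapprox w^2.$$

By (9), replacing the multiplication operator $ff'-\mathbb E[ff']$ by $f\Pi f'+f'\Pi f$ changes the left side of (18) by $\lessapprox w^2\cdot w^{3/2}\cdot\eta w^{1/2}=\eta w^4$. What remains is

$$L^{-2}\,\mathbb E\big\langle\Pi(fZ_s-\mathbb E[fZ_s]),\ \Pi(f'r)\big\rangle, \tag{19}$$

plus the same term with $f$ and $f'$ exchanged.

We apply Lemma 3 four times to $\Pi_j(fZ_s)$, viewed as a four-linear function of $(f,\xi,\xi,\xi)$. Here $\xi$ is tame with weight $1_{|k|\le2}$. We check that each intermediate expression has mean zero in $\xi$:

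- If three arguments remain, or one, the mean vanishes by oddness.
- If two copies of $\xi$ remain, a nonzero mean requires $k_i+k_{i'}=0$, which $\mathcal T$ excludes.
- If $f$ and one copy of $\xi$ remain, stationarity forces their frequencies to cancel. The output frequency is then a sum $k_i+k_{i'}$. Its modulus exceeds $q_*$, so $\Pi_j$ removes it.

After the four steps all arguments are independent Gaussian fields. Hypercontractivity and Lemma 1(a) give

$$|\Pi_j(fZ_s-\mathbb E[fZ_s])|_4\lessapprox\big(|\mathcal T|\sup R*\pi_j\big)^{1/2}\lessapprox w^2(wq_j)^{1/2}.$$

By the second bound of (9), block $j$ of (19) is therefore

$$\lessapprox w^2(wq_j)^{1/2}\cdot d_j\cdot\eta w^{1/2}=\eta w^4.$$

There are $O(\ell)$ blocks, so (18) follows. $\square$

## C Limitations

The theorems are asymptotic as $\delta\to0$, and the logarithmic exponents are not optimized. They give no numerical guarantee for the materials simulated by Ju et al. The model is scalar and planar, with a second-order well, Gaussian noise and an exact circle of critical modes. We do not treat coupled depth layers, first-order wells, applied voltage, or the anisotropy of a finite-difference grid. Theorem 3 concerns infinitesimal errors only. Theorem 2 shows that the nonlinear share reaches a power of $1/\ell$ at time $T_*$, but we do not prove that it becomes of order one afterwards.
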